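# Identifying Outcome-oriented Root Causes via a Change of Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-regression seeks the intervened ancestors of an outcome by replacing one regressor with its abnormal version and checking which least squares coefficients change. The main theorem of *Identifying Outcome-oriented Root Causes via Cross Regression* asserts that an ancestor of the outcome is intervened if and only if the coefficients of all its own ancestors change. However, **this equivalence is false as stated**, so no proof at full strength exists. Its "only if" half fails on a four-node chain that meets every hypothesis. We prove the "if" half in a stronger form, and we repair the equivalence: when the normal coefficient of the replaced variable is non-zero, that one coefficient decides whether the variable is intervened. The non-vanishing condition cannot be removed. The proof takes a few lines, because the replacement changes only the basis of the regression space. The same argument determines, for generic parameters, exactly when the original criterion holds.

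## 1 Introduction

When a monitored outcome becomes abnormal, the faults worth repairing are those upstream of it. **Outcome-Oriented Root-Cause Analysis** asks for these faults without access to the causal graph. The paper that introduced the problem, cited below as [CRRC], builds on ancestor regression (Schultheiss & Bühlmann, 2023). It compares a regression on normal data with a **cross-regression**, in which one regressor comes from the abnormal system.

The identifiability argument in [CRRC], the only one we know of, inverts two moment matrices and expands total effects over paths. It then distinguishes four cases, back-substitutes through a triangular system, and permutes the variables. However, its necessity step passes without justification from changes in total effects to changes in regression coefficients. A change of basis separates the two, and it can cancel entries for all parameter values.

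Our proof rests on one observation: **the two regressions have the same fitted value**. The contributions are as follows:

- We prove the sufficiency half of the original theorem from a single coordinate, without its regularity assumption (Theorem 1(a)).
- We refute the necessity half (Section 5) and prove a corrected equivalence (Theorem 1(b)). The complete proof, in Appendix A, uses no lemma of [CRRC].
- We locate the coefficients that change. Generically, they belong to the intervened ancestors of the replaced variable and to their parents (Theorem 2).

## 2 Problem Definition

**Notations.** Consider a directed acyclic graph on $[p+1]=\{1,\dots,p+1\}$ with outcome $Y=X_{p+1}$. As in footnote 1 of [CRRC], the parent set $Pa(i)$ and the ancestor set $An(i)$ **contain $i$ itself**. The $l$-th coordinate of a vector $v$ is $v[l]$.

**Data Generation Process.** The noises $\Phi_i$ are independent and centered, with finite positive variances. The normal and abnormal systems are

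$$
X_i=\sum_{l\to i}G_{il}X_l+Q_i\Phi_i,\qquad \tilde X_i=\sum_{l\to i}\tilde G_{il}\tilde X_l+\tilde Q_i\Phi_i. \tag{1}
$$

Repeated substitution gives

$$
X_i=\sum_{j\in An(i)}W_{ij}\Phi_j,\qquad \tilde X_i=\sum_{j\in An(i)}\tilde W_{ij}\Phi_j,\qquad W_{ii}=Q_i,\quad \tilde W_{ii}=\tilde Q_i. \tag{2}
$$

**Anomalies Modeling.** As in Appendix E of [CRRC], a node is *intervened* if its coefficients differ between the two equations in (1). Let $\mathcal I\subseteq[p]$ be the set of intervened nodes. The root-cause set is $X^{RC}=\mathcal I\cap An(Y)$.

**Regressions.** The main text of [CRRC] leaves $Y$ out of the regressors, while its appendix includes it. We cover both versions by writing $X=(X_i)_{i\in V}=W\Phi$, where $V=[p]$ or $V=[p+1]$. For $k\in[p]$, let $\tilde X^k$ be $X$ with the entry $X_k$ replaced by $\tilde X_k$. Given a function $f$, let $\beta$ and $\tilde\beta^k$ be the population least squares coefficients of $f(Y)$ on $X$ and on $\tilde X^k$.

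We keep the standing hypotheses of [CRRC]: these coefficients exist, and the second-moment matrices of $X$ and of each $\tilde X^k$ are invertible. Invertibility says that the entries of each of these vectors are linearly independent.

**Remark 1** (Shared noise). Both systems in (1) use the same $\Phi$, as in Definition 3 and Eq. (8) of [CRRC]. This matters. With an independent copy of the noise, $\tilde X_k$ would be centered and independent of $(X,Y)$. Then $\tilde\beta^k[k]=0$, and the remaining coefficients would be those of the regression without $X_k$, whatever the interventions.

## 3 Our Method: Cross-Regression as a Change of Basis

The abnormal variable $\tilde X_k$ is built from the noises of the ancestors of $k$. Each of these noises can be read off its normal structural equation. Hence

$$
\tilde X_k=\rho_kX_k+(\text{a linear combination of the proper ancestors of }X_k),\qquad \rho_k=\tilde Q_k/Q_k .
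$$

Replacing $X_k$ by $\tilde X_k$ therefore preserves the span of the regressors, and with it the fitted value. The coefficient in position $k$ is divided by $\rho_k$, a number that depends only on the mechanism of $k$. This leads to the following rule:

> Declare $k$ a root cause when $\tilde\beta^k[k]\ne\beta[k]$.

## 4 Theory: One Coefficient Identifies a Root Cause

We first record the change of basis. All proofs are in the appendix.

**Proposition 1.** *Let $k\in[p]$ satisfy $An(k)\subseteq V$, as every $k\in An(Y)\cap[p]$ does. Then $\rho_k=\tilde Q_k/Q_k$ is well defined and non-zero. There is a unique vector $d$ with $\tilde X_k-X_k=d^\top X$, and*

$$
\beta-\tilde\beta^k=\tilde\beta^k[k]\,d,\qquad\qquad \beta[k]=\rho_k\,\tilde\beta^k[k]. \tag{3}
$$

Next we state the regularity condition of [CRRC] and its main assertion.

**Assumption 1** (Regularity). *If $i\in\mathcal I$, then $\tilde W_{ij}\neq W_{ij}$ for every $j\in An(i)$.*

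**Original Claim** ([CRRC], Theorem 1). *Under Assumption 1, a node $k\in An(Y)\cap[p]$ lies in $X^{RC}$ if and only if*

$$
\tilde\beta^k[l]\ne\beta[l]\quad\text{for every }l\in An(k). \tag{C}
$$

Section 5 refutes the "only if" half. Our **main theorem** proves the other half and restores an equivalence.

**Theorem 1** (Identifiability). *Let $k\in An(Y)\cap[p]$.*

*(a) If $\tilde\beta^k[k]\neq\beta[k]$, and in particular if (C) holds, then $k\in X^{RC}$.*

*(b) If Assumption 1 holds and $\beta[k]\ne0$, the following are equivalent:*

1. *$k\in X^{RC}$;*
2. *$(W^\top\tilde\beta^k)[l]\ne(W^\top\beta)[l]$ for every $l\in An(k)$;*
3. *$\tilde\beta^k[k]\ne\beta[k]$.*

Condition 2 is the correct "every ancestor" statement: it is (C) after both vectors are multiplied by $W^\top$. Condition 3 can be checked without knowing $W$ or $An(k)$.

The added hypothesis $\beta[k]\ne0$ is unavoidable. If $\beta[k]=0$, then (3) gives $\tilde\beta^k=\beta$ under every intervention. At the population level, the hypothesis also costs the algorithm of [CRRC] nothing, since its default pre-step selects candidates by their non-zero coefficients.

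### 4.1 Recovering the Root-Cause Set

The one-coefficient rule also rejects non-ancestors of $Y$, so no separate ancestor search is needed.

**Corollary 1.** *Suppose that Assumption 1 holds, and that $Y$ is a regressor or has no children. Then*

$$
\{k\in[p]:\tilde\beta^k[k]\ne\beta[k]\}=\{k\in X^{RC}:\beta[k]\ne0\}.
$$

### 4.2 Scope of the Original Criterion

For $k\in An(Y)\cap[p]$, define

$$
\Delta_k=\{l:\tilde\beta^k[l]\ne\beta[l]\},\qquad S_k=\bigcup_{i\in\mathcal I\cap An(k)}Pa(i).
$$

Fix the graph and $\mathcal I$. The free parameters are the normal coefficients in (1) and the abnormal coefficients of the nodes in $\mathcal I$. *Generic* means outside a Lebesgue null set of these parameters.

**Theorem 2** (Location of the Changes). *We always have $\Delta_k\subseteq S_k$. For generic parameters, $\beta[k]\ne0$ implies $\Delta_k=S_k$.*

For generic parameters with $\beta[k]\neq0$, criterion (C) thus holds exactly when $S_k=An(k)$. Under the same conditions, the Original Claim becomes true if $An(k)$ is replaced by $Pa(k)$ in (C). By contrast, suppose $k$ is the only intervened node and has an ancestor that is not a parent. Then (C) fails for **all** parameter values, noise distributions and functions $f$.

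## 5 Counterexamples

**Setup.** Let the $\Phi_j$ be independent uniform signs, let $f(y)=y^3$, and consider the chain

$$
X_1=\Phi_1,\qquad X_2=X_1+2\Phi_2,\qquad X_3=X_2+\Phi_3,\qquad Y=X_3+2\Phi_4 .
$$

Here $Y=\sum_jQ_j\Phi_j$ and $\sum_jQ_j^2=10$, so

$$
\mathbb E[\Phi_jY^3]=Q_j^3+3Q_j(10-Q_j^2)=Q_j(30-2Q_j^2).
$$

The noises are orthonormal, and the fitted value is therefore

$$
28X_1+22(X_2-X_1)+28(X_3-X_2)+22(Y-X_3).
$$

The last term is absent when $Y$ is not a regressor. Thus $\beta=(6,-6,6,22)$ with $Y$, and $\beta=(6,-6,28)$ without it. Every ancestor of $Y$ has a non-zero coefficient.

**Failure of the Original Claim.** Intervene on node 3 alone, setting $\tilde X_3=3X_2+2\Phi_3$. Its weights $(W_{31},W_{32},W_{33})$ change from $(1,2,1)$ to $(3,6,2)$, so Assumption 1 holds. All the moment matrices are invertible, since each regressor vector is a triangular transform of the noises with non-zero diagonal. Substituting $X_3=(\tilde X_3-X_2)/2$ into the fitted value gives:

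| Regressors | $\beta$ | $\tilde\beta^3$ |
|---|---|---|
| with $Y$ | $(\mathbf 6,-6,6,22)$ | $(\mathbf 6,-9,3,22)$ |
| without $Y$ | $(\mathbf 6,-6,28)$ | $(\mathbf 6,-20,14)$ |

Node 3 is a root cause and $1\in An(3)$, yet the first coefficient is unchanged. **The Original Claim is false.**

**Other Readings of the Criterion.** Instead, intervene on node 1 alone, setting $\tilde X_1=2\Phi_1$. Assumption 1 holds and $\tilde X_2=X_1+X_2$, so $\tilde\beta^2[1]=12\ne6$. Node 2 is not intervened, but the coefficient of its only proper ancestor changes. Reading "every" as "some" in (C), or restricting (C) to proper ancestors, therefore produces a false positive.

**Need for the Case $j=i$ of Assumption 1.** Now change only $G_{21}$, from 1 to 2. Again $\tilde X_2=X_1+X_2$, so $(\beta,\tilde\beta^2)$ is the same as in the preceding example, although node 2 is now intervened. Both interventions satisfy Assumption 1 for $j\ne i$. Under that weaker assumption, no rule based on $(\beta,\tilde\beta^k)$ can always decide whether $k$ is intervened.

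**Need for $\beta[k]\neq0$.** Finally, set all $Q_j=1$ in the chain. Then $\mathbb E[\Phi_jY^3]=10$ for every $j$. The fitted value is $10Y$, or $10X_3$ when $Y$ is omitted, so $\beta[1]=0$. Doubling $Q_1$ satisfies Assumption 1 and makes node 1 a root cause. Yet $\tilde\beta^1=\beta$, exactly as with no intervention.

## 6 Related Work

**Cross-Regression.** The problem, the replacement operation and Assumption 1 come from [CRRC]. Its Proposition 1, obtained by inverting moment matrices, is equivalent to our Eq. (5) below, which we derive afresh. Its Appendix G.3 suggests informally that regularity is needed only for parents, but leaves criterion (C) unchanged. The invariance of least squares fits under a change of basis is a textbook fact. Our contribution is to apply it to the replacement and to isolate the $k$-th coordinate.

**Ancestor Regression.** Schultheiss & Bühlmann (2023, Theorem 1) proved that non-ancestors of $Y$ have coefficient zero. We repeat their argument in the proof of Corollary 1. They also exhibited ancestors with coefficient zero, and our last example uses the phenomenon in their Proposition 2.

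**Statistical Root-Cause Analysis.** Varıcı et al. (2021) define intervention targets through changes in noise variance. They observe that the diagonal of the precision matrix changes at the targets and their parents. Schkoda & Janzing (2026) find a similar localization for outliers. Theorem 2 is the counterpart of this pattern for cross-regression.

## 7 Conclusion

Cross-regression writes one fitted value in two bases. Comparing the two expressions proves the valid half of the original theorem, explains why the other half fails, and gives a correct criterion that uses one coefficient. Our results concern population coefficients in the shared-noise model of [CRRC]. We make no claim about its finite-sample test or its experiments.

## References

[CRRC] *Identifying Outcome-oriented Root Causes via Cross Regression.* Manuscript.

D. Schkoda and D. Janzing. Root cause analysis of outliers in unknown cyclic graphs. *AISTATS*, PMLR 300:622–630, 2026. arXiv:2510.06995.

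C. Schultheiss and P. Bühlmann. Ancestor regression in linear structural equation models. *Biometrika*, 2023. arXiv:2205.08925.

B. Varıcı, K. Shanmugam, P. Sattigeri and A. Tajer. Scalable intervention target estimation in linear models. *NeurIPS*, 2021. arXiv:2111.07512.

# Appendix

Section A contains the whole proof of the main theorem. Section B proves the two supplementary results.

## A Proof of Identifiability

*Proof of Proposition 1.* For $j\in An(k)$ we have $Q_j\ne0$, since otherwise (1) would be a linear dependence among the regressors. Hence

$$
\Phi_j=\Big(X_j-\sum_{l\to j}G_{jl}X_l\Big)\Big/Q_j. \tag{4}
$$

Insert (4) into $\tilde X_k=\sum_{j\in An(k)}\tilde W_{kj}\Phi_j$. By acyclicity, $X_k$ occurs only in the term $j=k$, where its coefficient is $\rho_k$. So $\tilde X_k-X_k=d^\top X$ with $d[k]=\rho_k-1$, and $d$ is unique by linear independence. Also $\rho_k\ne0$, since otherwise $\tilde X_k$ would be a combination of the other entries of $\tilde X^k$.

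It follows that $X$ and $\tilde X^k$ span the same space. A least squares fit depends only on that space, so

$$
\beta^\top X=(\tilde\beta^k)^\top\tilde X^k=(\tilde\beta^k)^\top X+\tilde\beta^k[k]\,d^\top X .
$$

Comparing coefficients gives the first identity in (3). Its $k$-th coordinate is the second. $\square$

*Proof of Theorem 1.* (a) If $\tilde\beta^k[k]\ne\beta[k]$, then $\rho_k\neq1$ by (3). Thus $\tilde Q_k\ne Q_k$, and $k$ is intervened.

(b) By (3), $\tilde\beta^k[k]\ne0$ and $(\beta-\tilde\beta^k)^\top X=\tilde\beta^k[k]\,(\tilde X_k-X_k)$. Comparing the coefficients of $\Phi_l$ on both sides gives

$$
(W^\top\beta)[l]-(W^\top\tilde\beta^k)[l]=\tilde\beta^k[k]\,(\tilde W_{kl}-W_{kl}). \tag{5}
$$

So condition 1 implies condition 2, by Assumption 1. Condition 2 at $l=k$ gives $\rho_k\ne1$, which yields condition 3 by (3). Condition 3 implies condition 1 by part (a). $\square$

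## B Proofs of the Supplementary Results

*Proof of Corollary 1.* In both cases $V$ is closed under taking ancestors, so Proposition 1 applies to every $k\in[p]$. By (3), $\tilde\beta^k[k]\ne\beta[k]$ exactly when $\beta[k]\ne0$ and $\rho_k\ne1$. By Assumption 1, $\rho_k\ne1$ exactly when $k\in\mathcal I$.

It remains to show that $\beta$ vanishes outside $An(Y)$. Equation (4) now holds for all $j\in V$, so the $\Phi_j$ with $j\in V$ form an orthogonal basis of the regression space. If $j\notin An(Y)$, then $\Phi_j$ is independent of $Y$ and $\mathbb E[\Phi_jf(Y)]=0$. The fitted value is therefore a combination of the $\Phi_j$ with $j\in An(Y)\cap V$. By (4), it involves only regressors in $An(Y)$. $\square$

*Proof of Theorem 2.* For $i\in An(k)$, subtract the two equations in (1) and eliminate $\Phi_i$ by (4):

$$
\tilde X_i-X_i=\sum_{l\to i}\tilde G_{il}(\tilde X_l-X_l)+U_i,\qquad U_i=(\rho_i-1)X_i+\sum_{l\to i}(\tilde G_{il}-\rho_iG_{il})X_l .
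$$

Note that $U_i=0$ for $i\notin\mathcal I$. Let $T_{ki}$ be the sum, over directed paths from $i$ to $k$, of the product of the $\tilde G$-weights along the path, with $T_{kk}=1$. Unrolling the recursion gives

$$
d^\top X=\tilde X_k-X_k=\sum_{i\in\mathcal I\cap An(k)}T_{ki}\,U_i. \tag{6}
$$

Each $U_i$ involves only regressors in $Pa(i)$. So $d$ vanishes outside $S_k$, and (3) gives $\Delta_k\subseteq S_k$.

By (6), each $d[l]$ is a rational function of the free parameters. Evaluate it where all normal edge weights and noise scales equal 1, and each intervened node has abnormal edge weights 3 and noise scale 2. At this point $T_{ki}>0$ and $U_i=\sum_{l\in Pa(i)}X_l$ for every $i\in\mathcal I\cap An(k)$. Hence $d[l]>0$ for every $l\in S_k$.

A rational function that is not identically zero vanishes only on a null set, so generically $d$ has support $S_k$. If also $\beta[k]\ne0$, then (3) gives $\Delta_k=S_k$. $\square$
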